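# MINIMAX RATES FOR THE SECOND STEP OF DOUBLE FUNCTIONAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double functional principal component analysis first decomposes the curves observed at each longitudinal time and then decomposes the resulting score processes. Its existing theory requires densely sampled curves. We determine the minimax rates for a fixed second-step eigenfunction and eigenvalue when each of $n$ subjects has $m\ge2$ visits with $L\ge2$ measurements per visit. We assume uniform random designs, Gaussian errors, separated eigenvalues, moments of order above four, and functions of $d\le4$ arguments. The score covariance has Hölder smoothness $\beta\ge2$, and the mean and within-visit covariance have smoothness $0<\alpha\le\beta$. For $\alpha=\beta=2$ the eigenfunction rate is $n^{-1/2}+(nm)^{-2/5}$ for every $L\ge2$. For curves with $m,L$ bounded and $\beta=2$, the rate $n^{-2/5}$ is attainable exactly when $\alpha\ge8/15$, and the eigenvalue is root-$n$ estimable exactly when $\alpha\ge2/3$. Upper and lower bounds match up to constants above, at and below these thresholds.

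**KEY WORDS:** Doubly sparse design, functional principal components, higher-order bias correction, longitudinal data, minimax lower bound, repeated measures.

## 1. INTRODUCTION

Many longitudinal studies collect a curve or an image at each visit. The double functional principal component analysis (FPCA) of Chen and Müller (2012) represents the function $X(\cdot|s)$ belonging to visit time $s$ as
$$X(t|s)=\mu(t|s)+\sum_k\xi_k(s)\phi_k(t|s),\qquad \xi_k(s)=\sum_p\zeta_{kp}\psi_{kp}(s).$$
The first step diagonalizes the covariance at each fixed $s$, and the second diagonalizes the covariance of each score process $\xi_k$. The second-step eigenfunctions $\psi_{kp}$ and eigenvalues $\tau_{kp}=\mathrm{var}(\zeta_{kp})$ describe how subjects change over time. They are difficult to estimate because the scores are unobserved and are defined through the unknown surfaces $\phi_k$.

For twice differentiable means and covariances, Chen and Müller estimate $\psi_{kp}$ at the rate $(\log n/n)^{2/5}$ from a bounded number of visits, and at the rate $(\log n/n)^{1/2}$ from order $n$ visits. Both results require order $n$ measurements on every curve. They point out that their theory excludes doubly sparse designs, where the curves are also sparsely sampled, and they give no lower bounds.

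For ordinary FPCA, sparse sampling is well understood (Hall et al. 2006; Li and Hsing 2010; Yan and Yao 2026). Chang and Hu (2026) obtain root-$n$ eigenvalue estimates from two measurements per subject, given a known mean and mixed Sobolev smoothness of order $1/4$. These results concern the covariance of the process that is actually measured. For repeated functions, Park and Staicu (2015) and Chen et al. (2017) use a first-step basis that does not depend on $s$. Pai et al. (2026) develop methodology for doubly sparse data in a random intercept and slope model, and Patilea and Saidi (2026) find minimax rates for the mean from complete curves. We know of no minimax theory for the second step of double FPCA.

We provide such a theory for uniform random designs and separated eigenvalues. It has three main consequences. First, at the smoothness considered by Chen and Müller, two measurements per curve give the same second-step rates as any larger number. Second, the one-dimensional rate persists for much rougher first steps, down to a sharp threshold, and we find the exact rate below it. Third, the second step can be estimated polynomially faster than the first step that defines it.

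The thresholds come from positive definiteness. An error in $\phi_k$ reaches the second step through its inner product with a cross-covariance between visits. Nothing is assumed about this cross-covariance. However, if the within-visit covariance has smoothness $\alpha$, the cross-covariance necessarily has smoothness $\alpha/2$ in $t$, while it may be arbitrarily rough in $s$.

Several of our tools are borrowed. Elbows for nonlinear functionals go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Truncated higher-order corrections appear in Kerkyacharian and Picard (1996) and Robins et al. (2008), and Taylor expansions evaluated on independent subsamples in Koltchinskii and Li (2023). Our lower bound follows Robins et al. (2009) and Kennedy et al. (2024) in perturbing two nuisance functions with common signs, and our exponents have the form found in the latter paper for treatment effects. We also use the comparison with erasure channels of Polyanskiy and Wu (2017).

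Section 2 specifies the model, Section 3 constructs the estimators, and Section 4 states the results, which are discussed in Section 5. The assumptions are collected in the Appendix, and the proofs are in Supplements A and B.

## 2. MODELING OF SPARSELY RECORDED REPEATED FUNCTIONS

Let $\mathcal T=[0,1]^d$, $\mathcal S=[0,1]$ and $\mathcal H=L^2(\mathcal T)$. Write $X(s)=X(\cdot|s)$, $\mu(s)=EX(s)$ and $(a\otimes b)f=\langle b,f\rangle a$, and define
$$\Sigma(s,s')=E\{X(s)-\mu(s)\}\otimes\{X(s')-\mu(s')\},\qquad G(s)=\Sigma(s,s).$$
Fix $k$ and $p$. Let $\phi(s)$ be the $k$th unit eigenfunction of $G(s)$, chosen continuously in $s$. The score process $\xi(s)=\langle X(s)-\mu(s),\phi(s)\rangle$ has covariance
$$R(s,s')=\langle\phi(s),\Sigma(s,s')\phi(s')\rangle. \tag{1}$$
The targets are the $p$th eigenvalue $\tau$ and unit eigenfunction $\psi$ of $R$. We observe the design points and
$$Y_{ijl}=X_i(T_{ijl}|S_{ij})+\varepsilon_{ijl},\qquad i\le n,\ j\le m,\ l\le L. \tag{2}$$
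The $X_i$ are copies of $X$, the $S_{ij}$ and $T_{ijl}$ are uniform, and the errors are $N(0,\sigma^2)$ with $\sigma>0$ fixed. All these variables are independent. The integers $m,L\ge2$ may depend on $n$ in any way, and $N=nm$. The law of $X$ belongs to the class $\mathcal P$ of the Appendix, in which $\mu$ and $G$ have smoothness $\alpha$ and $R$ has smoothness $\beta$.

Replacing the scores by visitwise conditional expectations does not solve the doubly sparse problem. Let $X(t|s)=Z\psi(s)$, with $Z$ standard normal and $\psi$ smooth, positive and nonconstant. The conditional expectation of $\xi(s)$ given one visit is $L\psi(s)^2/\{L\psi(s)^2+\sigma^2\}$ times the visit average. The between-visit covariance of these predicted scores has an eigenfunction proportional to $\psi^3/(L\psi^2+\sigma^2)$. For every fixed $L$, this is not a multiple of $\psi$.

## 3. ESTIMATING PROCEDURES

Take $\omega=1/\beta$ when the target is $\psi$ and $\omega=0$ when it is $\tau$. The rate to be attained is
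$$r(\omega)=\max\Big\{n^{-1/2},\ N^{-\frac1{2+\omega}},\ N^{-\frac2{2+\omega+1/\alpha}},\ (NL)^{-\frac2{2+\omega+2(d+1)/(3\alpha)}}\Big\}. \tag{3}$$
We approximate $\phi$ by a polynomial in moment functions and estimate each factor from different subjects. Divide the subjects into a sufficiently large fixed number of blocks of even size $n'\asymp n$. A *field* is a function of $s$ whose values are elements of $\mathcal H$ or operators on $\mathcal H$. The moment fields
$$M^1(s)=EX(s)\otimes X(s),\qquad M^2(s)=\mu(s)\otimes1,\qquad M^3(s)=1\otimes\mu(s)$$
satisfy $G=M^1-M^2M^3$. We write $M$ for any of the three.

**Step 1 (*Pilot*).** In the first block, use two measurements from one visit per subject to estimate without bias the cell averages of $\mu$ and $M^1$, with $\lceil n^{1/(8d+8)}\rceil$ bins per axis. This gives a histogram estimate $\tilde G$. Among the covariances $G$ occurring in $\mathcal P$, fix a sequence that is dense in supremum norm. Let $G^0$ be its first member whose distance to $\tilde G$ is within $1/n$ of the infimum.

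Denote the $k$th eigenvalue of $G^0$ by $\lambda^0$ and a continuous unit eigenfunction by $u$. Let $V$ be the inverse of $\lambda^0-G^0$ on $u^\perp$, with $Vu=0$.

**Step 2 (*Expansion*).** Let $q=\lceil(4d+4)/\min(\alpha,1)\rceil$, and let $\pi_q$ be the Taylor polynomial of degree $q$ of $x^{-1/2}$ at $1$. With $B$ as in the Appendix and the contour $|z-\lambda^0(s)|=1/(2B)$, put
$$P_q=\sum_{j=0}^q\frac1{2\pi i}\oint\{(z-G^0)^{-1}(G-G^0)\}^j(z-G^0)^{-1}dz,\qquad \phi^{(q)}=\pi_q(\langle u,P_qu\rangle)P_qu.$$
A *word* is an expression built from copies of $u$ by the operations
$$F\mapsto OF\ \ (O=u\otimes u,\ V\text{ or }G^0),\qquad F\mapsto MF,\qquad (F,F')\mapsto\langle u,F\rangle F'. \tag{4}$$
Each occurrence of a moment field is a *slot*. Since
$$(z-G^0)^{-1}=(z-\lambda^0)^{-1}u\otimes u+\sum_{j\ge0}(\lambda^0-z)^jV^{j+1},$$
taking residues shows that $\phi^{(q)}$ is a finite linear combination of words, with coefficients depending only on $q$. Substitution into (1) gives a fixed linear combination of kernels
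$$\mathcal R(M,\dots,M)(s,s')=\langle W(s),\Sigma(s,s')W'(s')\rangle,$$
where $W,W'$ are words. We regard $\mathcal R$ as a multilinear function of the contents of its $v$ slots.

**Step 3 (*Moment estimators*).** Let $\Pi_\nu$ project $\mathcal H$ onto piecewise polynomials of degree less than $\alpha$ on dyadic cubes of side $2^{-\nu}$. Set $Q_0=\Pi_0$ and $Q_\nu=\Pi_\nu-\Pi_{\nu-1}$. Let $\kappa_J(s,x)$ be the kernel of the analogous projection for $J$ equal subintervals of $\mathcal S$. For a profile $\mathbf J=(J_0,\dots,J_I)$ define
$$M_{\mathbf J}(s)=\sum_{\nu\le I}\int\kappa_{J_\nu}(s,x)Q_\nu M(x)\,dx,\qquad c(\mathbf J)=1+\frac{\max_\nu J_\nu}N+\frac{\sum_\nu2^{\nu d}J_\nu}{NL^2}.$$
We call $c(\mathbf J)$ the *cost* of the profile.

Let $y'_{ij}(f)$ and $y''_{ij}(f)$ be the averages of $Y_{ijl}f(T_{ijl})$ over the first and the next $\lfloor L/2\rfloor$ measurements of a visit. One block gives the unbiased estimator
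$$\langle a,\hat M^1_{\mathbf J}(s)f\rangle=\frac1{n'm}\sum_{i,j}\sum_{\nu\le I}\kappa_{J_\nu}(s,S_{ij})\,y'_{ij}(Q_\nu a)\,y''_{ij}(f). \tag{5}$$
For $M^2$ replace the responses in $y''$ by $1$, and for $M^3$ those in $y'$.

**Step 4 (*Resolutions*).** Put $\delta=r(\omega)$ and $D=\delta^{-1/\alpha}$, and choose $K=2^I\in[D^{2/3},2D^{2/3})$. By (3),
$$\Lambda:=1+\frac DN+\frac{K^{d+1}}{NL^2}\le CN\delta^{2+\omega}. \tag{6}$$
Let $K_0$ be the largest power of two not exceeding $\min\{N,(NL^2)^{1/(d+1)}\}$. We use two kinds of approximation:

- $M_{[\ell]}$ has the profile $J_\nu=2^\ell K_0$ for $\nu\le\log_2(2^\ell K_0)$.
- $M_\sharp$ has the profile $J_\nu=\lceil D2^{-\nu/2+\min(\nu,I-\nu)/4}\rceil$ for $\nu\le I$.

The second resolves $s$ more finely at low frequencies in $t$. Write $\Delta_0=M_{[0]}$ and $\Delta_\ell=M_{[\ell]}-M_{[\ell-1]}$, and replace each $\mathcal R(M,\dots,M)$ by
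$$\mathcal R(\Delta_0,\dots,\Delta_0)+\sum_{j=1}^v\mathcal R(\Delta_0,\dots,\underbrace{M_\sharp-\Delta_0}_{\text{slot }j},\dots,\Delta_0)+\sum_{\boldsymbol\ell\in\mathcal L}\mathcal R(\Delta_{\ell_1},\dots,\Delta_{\ell_v}). \tag{7}$$
Here $\mathcal L$ consists of the multi-indices that have at least two nonzero entries and satisfy $2^{(d+1)|\boldsymbol\ell|}\le\delta^{1/2}\Lambda$, where $|\boldsymbol\ell|=\sum_j\ell_j$.

**Step 5 (*Second FPCA*).** In each term of (7), estimate the slots by (5), using a different block for each slot. The two words become independent random fields $F,F'$. In one further block, let $A_i(f)$ be the average of $f(S_{ij})y'_{ij}(F(S_{ij}))$ over the first $\lfloor m/2\rfloor$ visits. Define $A_i'(g)$ likewise from $F'$ and the next $\lfloor m/2\rfloor$ visits. Given the pilot,
$$\hat T(f,g)=\frac2{n'}\sum_{i\le n'/2}A_{2i}(f)\{A'_{2i}(g)-A'_{2i-1}(g)\} \tag{8}$$
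is unbiased for the integral of that term against $f(s)g(s')$. Adding all terms with their coefficients and symmetrizing gives a bilinear form $\tilde R(f,g)$.

Let $\hat R$ be the operator representing $\tilde R$ on piecewise polynomials of degree less than $\beta$ on $J=\lceil\delta^{-1/\beta}\rceil$ equal intervals, extended by zero. Its $p$th largest eigenvalue, truncated to $[0,B]$, is $\hat\tau$. A corresponding unit eigenfunction is $\hat\psi$.

## 4. THEORETICAL PROPERTIES

Write $\mathrm{dist}(f,g)=\min_\pm\|f\pm g\|_{L^2}$. The following bounds hold for $n\ge n_0$, and neither $n_0$ nor the constants depend on $m$ or $L$.

**Theorem 1.** (*Upper bound*) *In model (2), under (A.1)–(A.4) with $d\ge1$, $\alpha>0$ and $\beta\ge2$,*
$$\sup_{\mathcal P}E\,\mathrm{dist}(\hat\psi,\psi)\le Cr(1/\beta),\qquad \sup_{\mathcal P}E|\hat\tau-\tau|\le Cr(0).$$

**Theorem 2.** (*Lower bound*) *Suppose in addition that $\alpha\le\beta$, $d\le4$, and the class constant $B$ is sufficiently large. Then, with infima over all estimators,*
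$$\inf_{\tilde\psi}\sup_{\mathcal P}E\,\mathrm{dist}(\tilde\psi,\psi)\ge cr(1/\beta),\qquad \inf_{\tilde\tau}\sup_{\mathcal P}E|\tilde\tau-\tau|\ge cr(0).$$

The first two terms of (3) are familiar from ordinary FPCA, and the other two are the cost of the unknown first step. The third remains however densely the curves are sampled. Only the fourth depends on $L$. Comparing the terms gives the following consequences.

**Corollary 1.** (*Two derivatives*) *Under the conditions of Theorem 2 with $\alpha=\beta=2$, the minimax rates are $n^{-1/2}+(nm)^{-2/5}$ for $\psi$ and $n^{-1/2}$ for $\tau$, for every $L\ge2$. In particular, $\psi$ is root-$n$ estimable if and only if $m\gtrsim n^{1/4}$.*

Order $n^{1/4}$ scalar measurements per subject are thus necessary and sufficient for root-$n$ estimation of $\psi$. Theorem 3 of Chen and Müller (2012) uses order $n^2$.

**Corollary 2.** (*Sparse visits*) *Under the conditions of Theorem 2, let $m$ be bounded. The rate $n^{-1/(2+\omega)}$ is attainable if and only if*
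$$\alpha\ge\frac1{2+\omega}\qquad\text{and}\qquad L\gtrsim n^{\frac{d+1}{3\alpha(2+\omega)}-\frac12}.$$
*If $L$ is also bounded, then $\psi$ has minimax rate $n^{-\beta/(2\beta+1)}$ exactly when $\alpha\ge2(d+1)\beta/\{3(2\beta+1)\}$, and $\tau$ is root-$n$ estimable exactly when $\alpha\ge(d+1)/3$.*

For $\beta=2$ and bounded $m$, the smallest admissible values of $\alpha$ are:

| Design | $\psi$ at rate $n^{-2/5}$ | $\tau$ at rate $n^{-1/2}$ |
|---|---|---|
| $L$ unrestricted | $2/5$ | $1/2$ |
| $L$ bounded, curves ($d=1$) | $8/15$ | $2/3$ |
| $L$ bounded, images ($d=2$) | $4/5$ | $1$ |
| $L$ bounded, volumes ($d=3$) | $16/15$ | $4/3$ |

For comparison, the usual regression lower bound applies to the first step.

**Proposition 1.** *For $k=p=1$ and large $B$, the minimax risk of $\phi$ in $L^2(\mathcal T\times\mathcal S)$, up to sign, is at least $c(NL)^{-\alpha/(2\alpha+d+1)}$.*

For doubly sparse curves with $\alpha=8/15$ and $\beta=2$, no estimator of $\phi_1$ therefore improves on $n^{-4/23}$, while $\psi_{11}$ is estimated at the rate $n^{-2/5}$.

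## 5. DISCUSSION

The second step of double FPCA does not require consistent estimates of individual scores. It requires weight functions that are nearly unbiased for $\phi$ when tested against cross-covariances. This is how the estimator can use resolutions at which a direct estimate of $\phi$ would be inconsistent.

The results have several limits. We assume uniform designs and bound the expected $L^2$ loss, whereas Chen and Müller allow unknown design densities and also prove almost sure uniform bounds. Our estimator uses the class parameters and is meant to establish attainability, not to serve as a practical algorithm. Apart from (A.4), the class does not restrict dependence between visits, so the lower bounds need not persist for sample paths that are uniformly smooth in $s$. The fourth term of the lower bound uses $\sigma>0$. Crossing eigenvalues and the case $L=1$ are not treated.

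### Appendix: Assumptions and Notations

The $C^\alpha$ norm controls all derivatives of order less than $\alpha$ and the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. Fix $\gamma>4$ and $B>1$. The class $\mathcal P$ consists of the laws of jointly measurable processes satisfying the following conditions.

(A.1) $E\|X\|_\infty^\gamma\le B$, where $\|X\|_\infty=\sup_{t,s}|X(t|s)|$.

(A.2) The functions $\mu(t|s)$ and $G(t_1,t_2|s)$ have $C^\alpha$ norm at most $B$.

(A.3) For every $s$, the $k$th eigenvalue of $G(s)$ is simple and at distance at least $1/B$ from the rest of the spectrum.

(A.4) $R$ has $C^\beta$ norm at most $B$. Its $p$th eigenvalue is simple and at distance at least $1/B$ from the rest of the spectrum.

Constants $c,C$ may depend on $d,k,p,\alpha,\beta,\gamma,\sigma,B$. Unmarked norms are $L^2$ or operator norms, and bounds on fields are uniform in $s$. For $a\in\mathcal H$ and $\varsigma>0$ put $|a|_\varsigma=\sup_\nu2^{\varsigma\nu}\|Q_\nu a\|$, so that $\|a\|\le C|a|_\varsigma$.

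## SUPPLEMENT A: PROOF OF THEOREM 1

### A.1 Preliminaries

The symmetric kernels $\kappa_J$ satisfy $|\kappa_J|\le CJ$ and $\int|\kappa_J(s,x)|dx\le C$. Taylor's theorem and (A.2) give
$$\|Q_\nu M\|+\|MQ_\nu\|\le C2^{-\nu\alpha},\qquad \Big\|M(s)-\int\kappa_J(s,x)M(x)dx\Big\|\le CJ^{-\alpha}. \tag{9}$$
Set $\theta=\alpha(\gamma-4)/\{8(\gamma-2)\}$ and $\bar X(s)=1+\|X\|_\infty+|X(s)|_\theta$.

**Lemma 1.** *We have $|\Sigma(s,s')f|_{\alpha/2}\le C\|f\|$ and $\sup_sE\bar X(s)^4\le C$.*

*Proof.* For $\nu\ge1$, the range of $Q_\nu$ has an orthonormal basis of $O(2^{\nu d})$ functions $e$. Each is supported in a cube of side $2^{1-\nu}$ and is orthogonal to polynomials of degree less than $\alpha$. Hence
$$E\langle X(s),e\rangle^2=\langle e,M^1(s)e\rangle\le C2^{-\nu\alpha}\|e\|_1^2\le C2^{-\nu(\alpha+d)}.$$
Summing gives $E\|Q_\nu X(s)\|^2\le C2^{-\nu\alpha}$, and the first claim follows by Cauchy–Schwarz. Interpolation with (A.1) gives $E\|Q_\nu X(s)\|^4\le C2^{-8\theta\nu}$. Multiplying by $2^{4\theta\nu}$ and summing proves the second. ∎

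Let $h$ be the number of pilot bins per axis. There are $O(h^{2d+1})$ cell estimates, each with variance $O(h^{2d+1}/n)$. By Chebyshev's inequality they are all within $1/h$ of their means, except with probability $O(h^{4d+4}/n)=O(n^{-1/2})$. Both losses are bounded, so this exception contributes $O(\delta)$ to the risks. From now on we condition on a pilot with
$$\|G-G^0\|\le\eta:=Ch^{-\min(\alpha,1)}.$$
The Riesz formula and the Neumann series give $\|P_q-\phi\otimes\phi\|\le C\eta^{q+1}$ and $\langle u,\phi\rangle^2=1+O(\eta)$. By continuity, $\langle u,\phi\rangle$ has constant sign, which we may take positive without changing $R$. Therefore
$$\|\phi^{(q)}-\phi\|\le C\eta^{q+1}\le C\delta. \tag{10}$$

Call an operator field $O$ *regular* if $\|O\|\le C$ and $|O^*a|_\varsigma\le C|a|_\varsigma$ for $\varsigma\in\{\theta,\alpha/2\}$. The first bound in (9) also holds for $G^0$, and $\lambda^0\ge1/B$. Thus $|u|_\alpha\le C$, and $G^0$ and $u\otimes u$ are regular. So is $V$, because $\lambda^0V=\mathrm{Id}-u\otimes u+G^0V$. Finally, (9) gives, uniformly in the profile,
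$$\|M_{\mathbf J}\|\le C,\qquad \|Q_\nu M_{\mathbf J}^*a\|\le C2^{-\nu\alpha}\sum_{\nu'}\|Q_{\nu'}a\|\le C2^{-\nu\alpha}|a|_\theta. \tag{11}$$
Every $M_{\mathbf J}$ is therefore regular.

### A.2 Bias

**Lemma 2.** *For $\|f\|,\|g\|\le1$, we have $|E\tilde R(f,g)-\langle f,Rg\rangle|\le C\delta$.*

*Proof.* By (10) it suffices to compare (7) with $\mathcal R(M,\dots,M)$. By (9), $M=\sum_\ell\Delta_\ell$, with $\|\Delta_\ell\|\le C(2^\ell K_0)^{-\alpha}$ for $\ell\ge1$. Also $|\mathcal R(O_1,\dots,O_v)|\le C\prod_j\|O_j\|$. Expanding multilinearly, we find two kinds of error.

The first has $M-M_\sharp$ in one slot and $\Delta_0$ in the others. For $|a|_{\alpha/2}\le1$ and $\|a'\|\le1$,
$$|\langle a,(M-M_\sharp)a'\rangle|\le C\sum_{\nu\le I}2^{-\nu\alpha/2}J_\nu^{-\alpha}+C\sum_{\nu>I}2^{-3\nu\alpha/2}\le CD^{-\alpha}+CK^{-3\alpha/2}\le C\delta.$$
Induction over (4) shows that the word containing this slot satisfies $|\langle W(s),a\rangle|\le C\delta|a|_{\alpha/2}$. Indeed, a regular operator can be moved onto the test vector. In a product $\langle u,F\rangle F'$, the factor without the slot is bounded and the other is tested against $u$ or $a$. By Lemma 1 we may take $a=\Sigma(s,s')W'(s')$, so this error is $O(\delta)$. A slot in $W'$ is treated symmetrically.

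The second kind comes from omitted multi-indices with at least two nonzero entries. With $x=(\delta^{1/2}\Lambda)^{1/(d+1)}$, their total is at most
$$CK_0^{-2\alpha}\sum_{2^{|\boldsymbol\ell|}>x}2^{-\alpha|\boldsymbol\ell|}\le C(K_0^2x)^{-\alpha}\log^v(2/\delta).$$
This is $O(\delta)$ provided that $K_0^2x\ge cD\delta^{-1/(2d+2)}$. If $K_0\asymp N$, this inequality follows from $N^2\ge cD\delta^{-2}$ and $x\ge\delta^{1/4}$. Otherwise $K_0^{d+1}\asymp NL^2$, and (6) gives
$$\Lambda^{1/(d+1)}\ge cK/K_0,\qquad K_0^{2d+2}\ge c(NL)^2\ge cK^{d+1}\delta^{-2}.$$
Hence $K_0^2x\ge cKK_0\delta^{1/(2d+2)}\ge cK^{3/2}\delta^{-1/(2d+2)}$, and $K^{3/2}\ge D$. ∎

### A.3 Variance

A random $\mathcal H$-valued field $F$ has *type* $(\rho,A)$, where $0<\rho\le1\le A$, if
$$|E\langle F(s),a\rangle\langle F(s'),a'\rangle|\le C\{\rho+A\Gamma(s,s')\}|a|_\theta|a'|_\theta,\qquad E\|F(s)\|^2\le CLA.$$
Here $\Gamma$ is some symmetric kernel with $0\le\Gamma\le C$ and $\int\Gamma(s,s')ds'\le C/N$. The field $u$ has type $(1,1)$. Words have bounded length, so the constants stay bounded when the next lemma is iterated.

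**Lemma 3.** *Let $F$ have type $(\rho,A)$.*

*(a) If $O$ is nonrandom and regular, $OF$ has type $(\rho,A)$. For $\ell\ge1$, $\Delta_\ell F$ has type $(\rho K_0^{-\alpha},A)$.*

*(b) If $F'$ is independent of $F$ and has type $(\rho',A')$, then $\langle u,F\rangle F'$ has type $(\rho\rho',AA')$.*

*(c) If the block defining $\hat M_{\mathbf J}$ is independent of $F$, then $(\hat M_{\mathbf J}-M_{\mathbf J})F$ has type $(\rho/n,Ac(\mathbf J))$.*

*Proof.* For (a), move the operator onto the test vectors. For $\Delta_\ell$, (11) and the bound on its norm give
$$\|Q_\nu\Delta_\ell^*a\|\le C\min(K_0^{-\alpha},2^{-\nu\alpha})|a|_\theta.$$
Since $\theta\le\alpha/2$, this implies $|\Delta_\ell^*a|_\theta\le CK_0^{-\alpha/2}|a|_\theta$.

For (b), second moments factorize, $E\langle u,F\rangle^2\le CA$, and
$$(\rho+A\Gamma)(\rho'+A'\Gamma')\le\rho\rho'+CAA'(\Gamma+\Gamma').$$

We prove (c) for $M^1$. For the other two fields, replace one copy of $X$ by the constant $1$. Given $X$ and a visit time $x$, the two halves of the visit are independent. Each satisfies
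$$E\{y(f)\mid X,x\}=\langle X(x),f\rangle,\qquad E\{y(f)^2\mid X,x\}\le\langle X(x),f\rangle^2+C\bar X(x)^2\|f\|^2/L. \tag{12}$$
Averaging also over $F$ gives
$$E\{y(F(s))^2\mid X,x\}\le CA\bar X(x)^2. \tag{13}$$

Let $h_j(s)\in\mathcal H$ be the summand of $\hat M_{\mathbf J}(s)F(s)$ from visit $j$ of one subject. For $|a|_\theta,|a'|_\theta\le1$, put $E_{1j}=E\langle h_1(s),a\rangle\langle h_j(s'),a'\rangle$. Given $F$, the subjects are independent, so the second moment to be bounded is
$$\frac1{n'}\Big\{\frac{E_{11}}m+\frac{m-1}mE_{12}-E\langle M_{\mathbf J}F(s),a\rangle\langle M_{\mathbf J}F(s'),a'\rangle\Big\}.$$
The last expectation is covered by (a). Write $\bar\kappa=\sum_\nu2^{-\theta\nu}|\kappa_{J_\nu}|$. In $E_{12}$, average first over the measurements and then over $F$, keeping $X$ and the visit times fixed. This gives
$$|E_{12}|\le C\{\rho+A\Gamma(s,s')\}\iint\bar\kappa(s,x)\bar\kappa(s',x')E\bar X(x)^2\bar X(x')^2\,dx\,dx'\le C\{\rho+A\Gamma(s,s')\}.$$
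By (12), (13) and Cauchy–Schwarz, $|E_{11}|/N\le CA\Gamma_1(s,s')$, where
$$\Gamma_1(s,s')=N^{-1}\int\bar\kappa(s,x)\bar\kappa(s',x)dx.$$
We have $\Gamma_1\le Cc(\mathbf J)$ and $\int\Gamma_1ds'\le C/N$. The first type inequality thus holds with the kernel $\Gamma+\Gamma_1/c(\mathbf J)$.

For the second, sum over orthonormal bases of the ranges of the $Q_\nu$. Using (12), (13) and $\|Q_\nu X(x)\|\le2^{-\theta\nu}\bar X(x)$, we obtain
$$|E\langle h_1(s),h_2(s)\rangle|\le CA\sum_\nu2^{-2\theta\nu},\qquad E\|h_1(s)\|^2\le CA\sum_\nu J_\nu\big(2^{-2\theta\nu}+2^{\nu d}/L\big).$$
The squared norm of the centered field therefore has mean at most $CA/n+CE\|h_1(s)\|^2/N\le CLAc(\mathbf J)$. ∎

**Lemma 4.** *For $\|f\|,\|g\|\le1$, we have $\mathrm{var}\,\tilde R(f,g)\le C\{\|f\|_1^2\|g\|_1^2/n+\Lambda/N\}$.*

*Proof.* Consider (8) with independent fields of types $(\rho,A)$ and $(\rho',A')$. The type inequality, Schur's test for $\Gamma$, and (13) give
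$$E\Big[\Big\{\int f(s)\langle X(s),F(s)\rangle ds\Big\}^2\Bigm| X\Big]\le C\{\rho\|f\bar X\|_1^2+(A/N)\|f\bar X\|^2\},$$
$$E\{A_i(f)^2\mid X_i\}\le C\{\rho\|f\bar X_i\|_1^2+(A/m)\|f\bar X_i\|^2\}.$$
By Minkowski's inequality and Lemma 1, $E\|f\bar X\|_1^4\le C\|f\|_1^4$ and $E\|f\bar X\|^4\le C$. The same bounds hold for $(F',g)$. Given the two subjects' processes, the two factors of a summand in (8) are independent. Put $z=\|f\|_1^2\|g\|_1^2$. Cauchy–Schwarz, preceded by Jensen's inequality for the second bound, yields
$$E\,\mathrm{var}(\hat T\mid F,F')\le C\Big(\frac{\rho\rho'z}n+\frac{AA'}N\Big),\qquad E\{E(\hat T\mid F,F')\}^2\le C\Big(\rho\rho'z+\frac{AA'}N\Big). \tag{14}$$

Now split each estimated slot of (7) into its mean and at most two centered estimators of the form in Lemma 3(c). Each term splits into boundedly many pieces. If a piece has no centered slot, $F$ and $F'$ are nonrandom and only the first bound in (14) contributes to its variance. Otherwise $\rho\rho'\le1/n$. In both cases its variance is at most $C(z/n+AA'/N)$, where $AA'$ is the product of the costs of its centered slots.

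Summing geometric series shows that $M_{[\ell]}$ has cost $O(2^{(d+1)\ell})$. For $M_\sharp$ we have $\max J_\nu\le CD$ and $\sum2^{\nu d}J_\nu\le CDK^{d-1/2}\le CK^{d+1}$, so its cost is $O(\Lambda)$. This proves the required bound for the first $v+1$ terms of (7).

For $\boldsymbol\ell\in\mathcal L$ we have $AA'\le C2^{(d+1)|\boldsymbol\ell|}\le C\delta^{1/2}\Lambda$. At least two slots have $\ell_j\ge1$, and at most one slot was used to obtain the factor $1/n$. By Lemma 3, the term $z/n$ therefore gains a further factor
$$\max(1/n,K_0^{-\alpha})\le Cn^{-c}\le C\delta^{2c}.$$
Both parts of the variance gain a positive power of $\delta$, while $|\mathcal L|\le C\log^v(2/\delta)$. Adding standard deviations completes the proof. ∎

### A.4 Eigenanalysis

Put $\mathcal E=\hat R-R$. Lemma 2 and (A.4) give $\|E\mathcal E\|\le C(\delta+J^{-\beta})\le C\delta$. The polynomial space of Step 5 has an orthonormal basis of $O(J)$ functions, each with squared $L^1$ norm at most $1/J$. Lemma 4 and (6) therefore give
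$$E\langle\psi,\mathcal E\psi\rangle^2\le C\delta^2,\qquad E\|\mathcal E\psi\|^2\le C(\delta^2+J\delta^{2+\omega}),\qquad E\|\mathcal E\|^2\le CJ^2\delta^2\le C\delta. \tag{15}$$
The last step uses $\beta\ge2$. Thus $\|\mathcal E\|\le1/(4B)$ except with probability $O(\delta)$.

On this event, all eigenvalues of $\hat R$ other than the $p$th are at distance at least $3/(4B)$ from $\tau$. Since $(\hat R-\tau)\psi=\mathcal E\psi$, the component of $\psi$ orthogonal to $\hat\psi$ has norm at most $(4B/3)\|\mathcal E\psi\|\le1/3$. Before truncation of $\hat\tau$ we also have $(\hat\tau-\tau)\langle\hat\psi,\psi\rangle=\langle\hat\psi,\mathcal E\psi\rangle$. Consequently,
$$\mathrm{dist}(\hat\psi,\psi)\le C\|\mathcal E\psi\|,\qquad|\hat\tau-\tau|\le C\{|\langle\psi,\mathcal E\psi\rangle|+\|\mathcal E\psi\|^2\}.$$
The middle bound in (15) is $O(\delta^2)$ for $\omega=1/\beta$ and $O(\delta)$ for $\omega=0$. This proves Theorem 1. ∎

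## SUPPLEMENT B: PROOFS OF THE LOWER BOUNDS

Auxiliary symbols are defined afresh in this supplement.

### B.1 Construction

Write $r=r(\omega)$ and $H=\lceil r^{-\omega}\rceil$, and let $c_0\in(0,1)$ be a small constant. We distinguish two cases.

- **Case I.** One of the first three terms attains the maximum in (3). Take $\iota=1$, $K=1$, $D=\lceil r^{-1/\alpha}\rceil$, $a=1/2$ and $\vartheta=c_0r$.
- **Case II.** Otherwise take $\iota=0$, $K=D=\lceil r^{-2/(3\alpha)}\rceil$, $a=r^{1/3}$ and $\vartheta=c_0r^{1/3}$.

In both cases $\delta:=a^2\vartheta\asymp c_0r$, and $\vartheta\to0$ uniformly in $m,L$. We also have $D\ge H$. In Case I this follows from $\alpha\le\beta$. In Case II the fourth term of (3) exceeds the second, which forces $2(d+1)/(3\alpha)>2+\omega\ge5\omega$. Since $d\le4$, it follows that $2/(3\alpha)>\omega$.

*Baseline.* Put $x=s-1/2$, and let $Z_j,Z_j'$ be independent symmetric signs. Choose orthonormal real analytic functions $f_2,\dots,f_p$ on $\mathcal S$ that are orthogonal to $\cos x$ and $\sin x$. Define
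$$\xi^0=Z_1\cos x+Z_2\sin x+\sum_{j=2}^p\sqrt j\,Z_{j+1}f_j,\qquad \eta=-Z_1\sin x+Z_2\cos x,$$
and $\lambda(s)=E\xi^0(s)^2\ge1$. The covariance of $\xi^0$ has the distinct nonzero eigenvalues $p,\dots,2$ and $(1\pm\sin1)/2$. Its $p$th eigenpair is $\tau^0=(1+\sin1)/2$, $\psi^0=\cos x/\sqrt{\tau^0}$. With smooth orthonormal $e_0,\dots,e_{k-1}$ supported in $(0,1/2)^d$, let
$$X^0=\xi^0e_0+\sum_{j=1}^{k-1}(j+\max\lambda)^{1/2}Z_j'e_j.$$

*Oscillating directions.* Divide $[3/4,1]$ into equal windows $b=1,\dots,H$, and call $[0,3/4)$ window $0$. Let $\chi$ vanish on window $0$. On each other window let it be a rescaled copy of a fixed nonzero smooth function with values in $[0,1/2]$ that vanishes near the endpoints.

Choose a smooth $g$ supported in $[-1,1]$ with $\sum_{h\in\mathbb Z}g(\cdot-h)^2=1$. Take $2K^d$ orthonormal translates $e_{j,0},e_{j,1}$, $j\le K^d$, of a fixed smooth bump rescaled to width of order $1/K$, with disjoint supports in $(1/2,1)^d$. For an array of signs $\epsilon$ put
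$$w_b(s)=K^{-d/2}\sum_{h=0}^D\sum_{j\le K^d}\epsilon_{bhj}\,g(Ds-h)\,e_{j,\,h\bmod2}.$$
Define $w_b^\perp$ by substituting $e_{j,0}\mapsto e_{j,1}$ and $e_{j,1}\mapsto-e_{j,0}$. At most two consecutive $h$ contribute at any $s$, so $w_b(s)$ and $w_b^\perp(s)$ are orthonormal. Their derivatives of order $\nu\ge0$ in $(t,s)$ are $O(D^\nu)$.

*The processes.* Let $\mathbf v\in[0,\vartheta]^H$ and $v_0=0$. Given the $Z$'s, take independent signs $U_b,U_b',U_b''$, where $U_b$ has mean $1/2+v_bZ_1Z_2$ and the others are symmetric. On window $b$ set
$$X=X^0+a\{V_bw_b+\iota U_b''w_b^\perp\},\qquad V_b=\chi\eta U_b+\iota(1-\chi^2)^{1/2}U_b'. \tag{16}$$
The parameters $(\mathbf v,\epsilon)$ are common to all subjects. The $Z$'s and $U$'s are drawn anew for each subject.

### B.2 Membership and separation

The process (16) is centered and bounded. Direct calculation gives $EV_b^2=\chi^2+\iota(1-\chi^2)$ and $E\xi^0V_b=v_b\chi\cos2x$. With $y=av_b\chi\cos2x$, we obtain
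$$G=EX^0\otimes X^0+y(e_0\otimes w_b+w_b\otimes e_0)+a^2\{EV_b^2\,w_b\otimes w_b+\iota\,w_b^\perp\otimes w_b^\perp\}.$$
The second term has $C^\alpha$ norm $O(a\vartheta D^\alpha)=O(1)$. In Case I the third term is $a^2$ times the fixed projection onto the span of $e_{1,0},e_{1,1}$. In Case II it is $a^2\chi^2w_b\otimes w_b$, with $C^\alpha$ norm $O(a^2D^\alpha)=O(1)$. Since $y\to0$ and $a^2EV_b^2\le1/4$, conditions (A.1)–(A.3) hold for large $B$ and $n$.

Diagonalizing the block spanned by $e_0$ and $w_b$ gives $\phi=e_0\cos\Theta+w_b\sin\Theta$, where $\tan2\Theta=2y/(\lambda-a^2EV_b^2)$ and $|\Theta|<\pi/4$. Hence
$$\xi=\xi^0+\xi^1,\qquad \xi^1=(\cos\Theta-1)\xi^0+aV_b\sin\Theta.$$
The oscillations have cancelled, and $\xi$ does not depend on $\epsilon$. The process $\xi^1$ vanishes near the window boundaries, and its derivative of order $\nu$ is $O(\delta H^\nu)$. Since $\delta H^\beta=O(1)$ and $\delta\to0$, (A.4) holds too. The required $B$ does not depend on $c_0$.

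From $E(\eta U_bZ_1)=-\tfrac12\sin x+v_b\cos x$ we obtain
$$E(\xi^1Z_1)=-f_{\mathbf v}+O(\delta\vartheta),\qquad f_{\mathbf v}=\frac{a^2v_b\chi^2\cos2x\,\sin x}{2(\lambda-a^2EV_b^2)}.$$
On $[3/4,1]$ the functions $\sin x$, $\cos x$ and $\cos2x$ are positive and bounded away from zero. Also $\langle\xi^0,\psi^0\rangle=\sqrt{\tau^0}Z_1$. First-order perturbation of a separated eigenvalue gives $\psi_{\mathbf v}=\psi^0+O(\delta)$ and
$$\tau_{\mathbf v}=\tau^0-2\int f_{\mathbf v}\cos x\,ds+o(\delta). \tag{17}$$
When $\omega=0$ there is one window, and the values $v_1=0$ and $v_1=\vartheta$ give eigenvalues at least $c\delta$ apart.

Let $\mathcal V$ be the span of $\cos x,\sin x,f_2,\dots,f_p$. The identity $\tau\psi=E\{(\xi^0+\xi^1)\langle\xi,\psi\rangle\}$ shows that $\psi_{\mathbf v}+f_{\mathbf v}/\sqrt{\tau^0}$ is within $o(\delta)$ of $\mathcal V$. By analyticity, the $L^2[0,3/4]$ and $L^2[0,1]$ norms are equivalent on $\mathcal V$. Any $f$ vanishing on window $0$ is therefore at distance at least $c\|f\|$ from $\mathcal V$. Apply this to $f_{\mathbf v}-f_{\mathbf v'}$. If $\mathbf v,\mathbf v'\in\{0,\vartheta\}^H$ differ in a fraction $\varrho$ of their coordinates, then
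$$\mathrm{dist}(\psi_{\mathbf v},\psi_{\mathbf v'})\ge c\delta\sqrt\varrho-o(\delta)\ge c\delta\varrho-o(\delta). \tag{18}$$

### B.3 Information

The next lemma is a variance form of the erasure comparison of Polyanskiy and Wu (2017).

**Lemma 5.** *Let $\Omega$ be square integrable, and let $x_1,x_2,\dots$ be finitely many random variables bounded in absolute value by $A$. Let $y_j=x_j+\varepsilon_j$, with i.i.d. $N(0,\sigma^2)$ errors independent of all these variables. Independently, include each index in a set $\mathcal A$ with probability $\pi=\min\{1,e^{4A^2/\sigma^2}-1\}$. Then*
$$E\{E(\Omega\mid y)\}^2\le E\{E(\Omega\mid\mathcal A,x_{\mathcal A})\}^2.$$

*Proof.* Consider first one coordinate. Let $p_x$ be the $N(x,\sigma^2)$ density and $\bar p=Ep_x$. If $Ef(x)=0$, Cauchy–Schwarz and convexity of $\chi^2$ give
$$E\{E(f(x)\mid y)\}^2=\int\frac{[E f(x)(p_x-\bar p)]^2}{\bar p}\le Ef(x)^2\max_{|x|,|x'|\le A}\chi^2(p_x\|p_{x'}).$$
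The maximum equals $e^{4A^2/\sigma^2}-1$. Together with Jensen's inequality, this bounds the left side by $\pi Ef(x)^2$.

Let $\mathcal G$ be generated by any collection of the other $x$'s and $y$'s. Apply this bound conditionally on $\mathcal G$ to $f=E(\Omega\mid\mathcal G,x_j)-E(\Omega\mid\mathcal G)$. By orthogonality,
$$E\{E(\Omega\mid\mathcal G,y_j)\}^2\le(1-\pi)E\{E(\Omega\mid\mathcal G)\}^2+\pi E\{E(\Omega\mid\mathcal G,x_j)\}^2.$$
Applying this to each coordinate in turn proves the lemma. ∎

Let $P_{\mathbf v}$ be the law of the whole sample when $\epsilon$ is drawn uniformly.

**Lemma 6.** *If $\mathbf v,\mathbf v'\in\{0,\vartheta\}^H$ differ in one coordinate, then $\mathrm{TV}(P_{\mathbf v},P_{\mathbf v'})\le Cc_0$.*

*Proof.* Let $b$ be that coordinate, and let $v_b$ vary over $[0,\vartheta]$. The score for $v_b$ in the model with all latent variables revealed is
$$\Omega=\sum_{i\le n}\Omega_i,\qquad\Omega_i=\frac{U_{ib}Z_{i1}Z_{i2}}{1+U_{ib}(1/2+v_bZ_{i1}Z_{i2})}.$$
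For every event $\mathcal E$ determined by the data, $\partial P_{\mathbf v}(\mathcal E)/\partial v_b=E(1_{\mathcal E}\Omega)$.

Condition on $\mathcal U$, which consists of the design, all $Z$'s, and all signs and errors belonging to other windows. The $\Omega_i$ are then independent, centered and bounded by $4$. The remaining data are noisy observations of the values of $X_i-X_i^0$ in window $b$. These values, which we denote by $x_j$, are bounded by $Ca$. By Lemma 5 we may instead retain each of them, without noise, with a probability $\pi\le Ca^2$.

Call a subject *linked* if one of its retained measurements involves a sign $\epsilon_{bhj}$ that is also involved in a retained measurement of another subject. Here involvement refers to the supports of $g(D\cdot-h)$, $e_{j,0}$ and $e_{j,1}$, so linkage depends only on the design and $\mathcal A$.

Suppose subject $i$ is not linked. Multiply $U'_{ib}$, $U''_{ib}$ and every $\epsilon_{bhj}$ involved in its retained measurements by $U_{ib}$. The new variables are again independent symmetric signs, independent of $U_{ib}$. By (16), the retained data are a function of the new variables and the unchanged ones, in which $U_{ib}$ no longer appears. Hence $E(\Omega_i\mid\mathcal U,\mathcal A,x_{\mathcal A})=0$.

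Only linked subjects thus contribute to the conditional expectation of $\Omega$. If $n_*$ is their expected number, Jensen's inequality gives
$$E\{E(\Omega\mid\mathcal U,\text{data})\}^2\le16n_*.$$
Integrating over $v_b$ yields $\mathrm{TV}(P_{\mathbf v},P_{\mathbf v'})\le4\vartheta\sqrt{n_*}$.

In Case I, a linked subject has a visit in window $b$ within $2/D$ of another subject's visit. Therefore $n_*\le C\min\{n,N/H,N^2/(HD)\}$, and
$$\vartheta^2n_*\le Cc_0^2\min\{nr^2,\ Nr^{2+\omega},\ N^2r^{2+\omega+1/\alpha}\}=Cc_0^2.$$
In Case II, two measurements of different subjects lie in window $b$ and involve a common sign with probability at most $C/(HDK^d)$. Both are retained with probability $\pi^2$. Therefore
$$\vartheta^2n_*\le\frac{C\vartheta^2a^4(NL)^2}{HK^{d+1}}\le Cc_0^2(NL)^2r^{2+\omega+2(d+1)/(3\alpha)}=Cc_0^2.\qquad∎$$

### B.4 Proof of Theorem 2

Choose $c_0$ so that the bound in Lemma 6 is at most $1/2$, and draw $\mathbf v$ uniformly from $\{0,\vartheta\}^H$. Every estimator of a coordinate of $\mathbf v$ is then wrong with probability at least $1/4$. For $\omega=0$, (17) shows that the Bayes risk for $\tau$ is at least $c\delta$.

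For $\omega=1/\beta$ we use Assouad's argument. Given $\tilde\psi$, let $\tilde{\mathbf v}$ minimize $\mathrm{dist}(\tilde\psi,\psi_{\mathbf v})$. The expected fraction of wrong coordinates in $\tilde{\mathbf v}$ is at least $1/4$. By the triangle inequality and (18),
$$2E\,\mathrm{dist}(\tilde\psi,\psi_{\mathbf v})\ge c\delta/4-o(\delta).$$
The prior is supported in $\mathcal P$ and $\delta\asymp r(\omega)$, so both bounds follow. ∎

### B.5 Proof of Proposition 1

Take $X=Z_1\phi$ with $\phi=(1-a^2)^{1/2}e_0+aw_0$, where $D=K$ and $a=K^{-\alpha}/2$. Then $G=\phi\otimes\phi$ has bounded $C^\alpha$ norm and $R\equiv1$, so this law belongs to $\mathcal P$. There are order $K^{d+1}$ signs $\epsilon_{0hj}$. They change $\phi$ in orthogonal directions, each by a squared distance of order $a^2K^{-d-1}$.

Even with the $Z_{i1}$ revealed, changing one sign gives Kullback–Leibler divergence at most $CNLa^2K^{-d-1}$. Choose $K=\lceil C_1(NL)^{1/(2\alpha+d+1)}\rceil$ with $C_1$ large. By Pinsker's inequality, each sign is then misjudged with probability at least $1/4$. The argument of B.4 gives a risk of at least $ca$. ∎
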